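# All in Good Order: The Sample Complexity of Multiclass Isotonic Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic regression recalibrates a binary classifier under one assumption: a higher score should mean a higher probability. It needs no smoothness, and it converges at rate $n^{-2/3}$ whatever the distribution of the scores. How to extend it to $K$ classes is a long-standing question, and we show that two popular extensions admit no such guarantee. We then study scalers for which the probability of each class is a nondecreasing function of its odds against the other classes. Monotone functions of several variables cannot be learned from arbitrary input distributions. We prove that these scalers can be, because their coordinates sum to one. When the true probabilities belong to this family, the minimax excess Brier score is of exact order $n^{-2/(K+1)}$. With no assumption on the data, reaching excess score $\varepsilon$ takes $\varepsilon^{-\Theta(K)}$ labels. For scalers that treat the classes symmetrically, and hence preserve their ranking, this falls to $K^{\Theta(1/\varepsilon)}$ for large $K$. Quadratic programming attains both assumption-free bounds.

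## 1 Introduction

The probabilities reported by a trained classifier often need to be corrected on held-out data. For two classes, Zadrozny and Elkan (2002) proposed to do so by isotonic regression. The method imposes no parametric form and has no bandwidth to choose. Its squared error is of order $n^{-2/3}$ for any configuration of scores (Zhang, 2002).

For more classes, there is no agreed counterpart. Zadrozny and Elkan reduced the problem to binary ones, which can change the predicted label. Temperature scaling (Guo et al., 2017) keeps the predicted label but has a single parameter. Zhang et al. (2020) asked for scalers that are at once accuracy-preserving, expressive and data-efficient, and many notions of multiclass monotonicity have since been proposed. To our knowledge, the statistical question behind these proposals has remained open: *can monotonicity alone make multiclass recalibration learnable for every distribution of logits, and how many labels does it then take?*

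Section 2 formalises this question and shows that the answer is negative for diagonal scalers and for gradients of convex functions. Our **main contributions** concern monotonicity in the odds:

- In Section 3, we bound the fat-shattering dimension of these scalers by a packing number of their *range*. The geometry of the inputs does not enter the bound.
- In Section 4, we show that $\varepsilon^{-\Theta(K)}$ labels are necessary and sufficient. We also find the exact well-specified rate, $n^{-2/(K+1)}$.
- In Section 5, we show that symmetry between the classes reduces the cost to $K^{\Theta(1/\varepsilon)}$.

**Notation.** We write $[K]=\{1,\dots,K\}$. The probability simplex is $\Delta_K$, its vertices are $e_1,\dots,e_K$, and $\Delta_K^\downarrow$ is the set of its vectors with nonincreasing coordinates. Such vectors are called *sorted*. For $A\subseteq[K]$, we put $p_A=\sum_{k\in A}p_k$. Subscripts index classes and superscripts index examples. The positive constants $c,C,\varepsilon_0$ are absolute, while $c_K,C_K$ depend only on $K$. Their values may change between occurrences.

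## 2 What is an isotonic scaler?

A pretrained model outputs logits $z\in\mathbb R^K$, with $K\ge2$, and probabilities $\pi=\operatorname{Softmax}(z)$. A *scaler* is a measurable map $q:\mathbb R^K\to\Delta_K$. The difference $z_y-z_k$ is the log-odds of class $y$ against class $k$.

**Definition 1.** A scaler $q$ is *isotonic* if, for all $y,z,z'$,
$$
z_y-z_k\ge z'_y-z'_k\ \text{ for all }k\quad\Longrightarrow\quad q_y(z)\ge q_y(z').
$$
It is *symmetric* if permuting the coordinates of $z$ permutes those of $q(z)$ in the same way. We denote by $\mathcal I_K$ the isotonic scalers and by $\mathcal S_K$ the symmetric isotonic scalers.

Equivalently, $q$ is isotonic when adding a constant to all logits has no effect and raising one logit never raises the probability of another class. For $K=2$, this says that $q_1$ is a nondecreasing function of $z_1-z_2$, which is the usual isotonic model.

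### 2.1 Which scalers are isotonic?

Temperature scaling, $\operatorname{Softmax}(\beta z)$ with $\beta>0$, belongs to $\mathcal S_K$. Both families are convex, so mixtures of temperatures belong to $\mathcal S_K$ too. Adding a bias to each class gives an element of $\mathcal I_K$. More generally, for any random vector $\xi$, the law of $\operatorname{argmax}(z+\xi)$, with ties broken uniformly, is isotonic. It is symmetric when $\xi$ is exchangeable. In particular, isotonic scalers may be discontinuous.

**What about accuracy?** Let $q\in\mathcal S_K$ and $z_j\ge z_k$. If $z'$ is obtained by swapping these two logits, then $q_j(z)\ge q_j(z')=q_k(z)$. Thus *a symmetric isotonic scaler never reverses the ranking of two classes*. It may create ties, which an arbitrarily small admixture of $\pi$ removes.

### 2.2 How do we measure the cost of learning?

We observe $n$ independent pairs of logits and labels from an unknown law $P$. A *learner* uses them, and possibly some randomness, to output $\hat p\in\Delta_K$ from the logits $Z$ of a new pair $(Z,Y)\sim P$. We use the Brier score $\ell(p,y)=\|p-e_y\|_2^2$. The minimax excess score for a family $\mathcal C$ is
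$$
R_n(\mathcal C)=\inf_{\text{learners}}\ \sup_P\Big\{\mathbb E\,\ell(\hat p,Y)-\inf_{q\in\mathcal C}\mathbb E\,\ell(q(Z),Y)\Big\}.
$$

We call $P$ *well-specified* if the conditional law of $Y$ given $Z$ is $q(Z)$ for some $q\in\mathcal C$. The excess score then equals $\mathbb E\|\hat p-q(Z)\|_2^2$. Restricting the supremum to such $P$ defines $R_n^{\rm ws}(\mathcal C)\le R_n(\mathcal C)$. In both cases, the law of $Z$ is arbitrary.

The sample complexities $N(\mathcal C,\varepsilon)$ and $N^{\rm ws}(\mathcal C,\varepsilon)$ are the least $n$ for which these quantities are at most $\varepsilon$.

When learning $\mathcal S_K$, we first sort each logit vector and relabel the classes accordingly. This leaves the loss of every symmetric scaler unchanged.

### 2.3 Earlier notions of multiclass monotonicity

*Diagonal* scalers apply one positive increasing function $g$ to each coordinate and renormalise, so that $q_k\propto g(\pi_k)$ or $q_k\propto g(z_k)$ (Zhang et al., 2020; Rahimi et al., 2020; Arad and Rosset, 2025). Rahimi et al. also consider the larger family of all order-preserving maps, and Zhan and Shen (2026) let $g$ depend on the input. A second approach uses *gradients of convex functions* (Lam et al., 2023; Bao et al., 2026). Berta et al. (2024) take another route, based on adaptive binning and ROC surfaces.

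The first two constraints do not suffice for learning.

**Proposition 1.** *Let $K\ge3$. Let $\mathcal C$ consist of either the diagonal scalers, or the symmetric scalers that are gradients of convex functions. Then $R_n^{\rm ws}(\mathcal C)\ge c_K$ for every $n$.*

The proof is in Appendix A. The conclusion extends to any larger family, including all order-preserving maps.

One might expect Definition 1 to fail as well. Each $q_y$ is a monotone function of $K-1$ variables, and such a function can take arbitrary values on a set of pairwise incomparable points. Multivariate isotonic regression therefore requires assumptions on the inputs. Even on a regular grid in dimension $d\ge2$, its rate is $n^{-1/d}$ up to logarithmic factors (Han et al., 2019). Beigman and Vohra (2006) met a related obstruction when learning demand functions, and removed it with a Lipschitz assumption.

## 3 Why can isotonic scalers be learned?

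### 3.1 Any two logit vectors are comparable

Two inputs may be incomparable for a given class. Normalisation makes them comparable for a whole chain of *sets* of classes. For $v\in\mathbb R^K$ and $0\le r\le K$, let $A_r(v)$ contain the indices of the $r$ largest coordinates of $v$, with ties broken by index.

**Lemma 1.** *Let $q\in\mathcal I_K$ and $z,z'\in\mathbb R^K$. For every $r$, the set $A=A_r(z-z')$ satisfies $q_A(z)\ge q_A(z')$.*

Inequalities of this type are known in econometrics, for demand for substitute goods (Berry et al., 2013) and for random utility models (Pakes and Porter, 2024). For the softmax and $z=\beta z'$ with $\beta>1$, the lemma gives the classical fact that cooling a distribution increases it in the majorisation order (Marshall et al., 2011). Appendix B contains a proof.

Our main upper bounds use only these inequalities. Given a list of inputs $S=(z^1,\dots,z^m)$, define the polytope
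$$
\mathcal P(S)=\Big\{(p^1,\dots,p^m)\in\Delta_K^m:\ p^i_A\ge p^j_A\ \text{ for all } i,j,r \text{ and } A=A_r(z^i-z^j)\Big\}.\tag{1}
$$
When learning $\mathcal S_K$, the inputs are sorted, and we add the constraints $p^i_k\ge p^i_l$ whenever $z^i_k\ge z^i_l$. In either case, the values on $S$ of any scaler in the family form a point of $\mathcal P(S)$.

### 3.2 A random isotonic scaler is Lipschitz on average

The next lemma is the main step of the paper.

**Lemma 2.** *Let $(p^1,\dots,p^m)$ be any random element of $\mathcal P(S)$, and put $w^i=\mathbb E\,p^i$. For all $i,j,y$,*
$$
\mathbb E\,|p^i_y-p^j_y|\le\|w^i-w^j\|_1 .
$$

A single isotonic scaler may jump. But under any distribution on scalers, the mean scaler defines a distance between inputs for which each coordinate is Lipschitz on average. This distance comes from the simplex, which is compact however the logits are spread.

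To use this, recall that $F\subseteq\mathbb R^m$ *$\gamma$-shatters* $J\subseteq[m]$ if there are levels $(s_i)_{i\in J}$ such that, for every $\sigma\in\{\pm1\}^J$, some $f\in F$ satisfies $\sigma_i(f_i-s_i)\ge\gamma$ for all $i\in J$. The largest such $|J|$ is the fat-shattering dimension $\operatorname{fat}_\gamma(F)$ (Kearns and Schapire, 1994).

Let $M_K(t)$ be the largest number of points of $\Delta_K$ at pairwise $\ell_1$ distance at least $t$. Define $M_K^\downarrow(t)$ likewise for $\Delta_K^\downarrow$. From now on, $M$ means $M_K$ when learning $\mathcal I_K$, and $M_K^\downarrow$ when learning $\mathcal S_K$.

**Theorem 1.** *For every list $S$, class $y$ and $\gamma>0$, the set $F_y=\{(p^1_y,\dots,p^m_y):p\in\mathcal P(S)\}$ satisfies*
$$
\operatorname{fat}_\gamma(F_y)\le M(\gamma).
$$

Both results are proved in Appendix C. The packing numbers are estimated by classical arguments, those for part (b) being due to Birgé (1987). We give the details in Appendix D.

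**Lemma 3.** *Let $0<t\le1$.*

*(a) We have $(2t)^{-(K-1)}\le M_K(t)\le(5/t)^{K-1}$ and $(2t)^{-(K-1)}/K!\le M_K^\downarrow(t)\le M_K(t)$.*

*(b) We have $\log M_K^\downarrow(t)\le Ct^{-1}\log(K/t)$. If $t\le1/16$ and $K\ge t^{-2}$, then $\log M_K^\downarrow(t)\ge ct^{-1}\log K$.*

## 4 How many labels are needed?

### 4.1 The range also gives lower bounds

The softmax is strictly monotone, so suitable Lipschitz perturbations of it remain isotonic. Placing an independent bump at each point of a packing gives the following bounds (Appendix E).

**Proposition 2.** *Let $\mathcal C$ be $\mathcal I_K$ or $\mathcal S_K$, let $0<t\le1$, and put $\alpha=t/256$.*

*(a) If $n\le\alpha M(t)$, then $R_n(\mathcal C)>\alpha/2$.*

*(b) If $n\le M(t)/(64\alpha^2)$, then $R_n^{\rm ws}(\mathcal C)\ge\alpha^2$.*

*Both bounds still hold if $\mathcal C$ is restricted to its members that preserve the ranking of the classes exactly.*

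### 4.2 Multiclass isotonic regression

Put $h=\lceil n/2\rceil$. To predict at a new input $z$, the *least-squares learner* proceeds as follows.

1. Form $S=(z^1,\dots,z^{2h-1},z)$ from the calibration inputs and the new input.
2. Minimise $\sum_{i\le h}\ell(p^i,y^i)$ over $\mathcal P(S)$. Among the minimisers, take the one with the smallest $\sum_{i>h}\|p^i\|_2^2$.
3. Output $p^{2h}$.

Step 2 consists of two convex quadratic programs with $O(nK)$ variables and a polynomial number of linear constraints. Each prediction therefore takes time polynomial in $n$ and $K$. For $\mathcal S_K$, the output never reverses the ranking of two classes.

**Theorem 2.** *Let $\mathcal C$ be $\mathcal I_K$ or $\mathcal S_K$, let $0<\varepsilon\le1/512$, and put $X=KM(\varepsilon/128)/\varepsilon^2$. Then*
$$
2\varepsilon\,M(512\varepsilon)\le N(\mathcal C,\varepsilon)\le CX\log^2X,\tag{2}
$$
*and the least-squares learner attains the upper bound. Moreover, for all $K\ge2$ and $\varepsilon\le\varepsilon_0$,*
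$$
\varepsilon^{-cK}\le N^{\rm ws}(\mathcal I_K,\varepsilon)\le N(\mathcal I_K,\varepsilon)\le\varepsilon^{-CK}.\tag{3}
$$

The proof is in Appendix F. The upper bounds assume nothing about either the logits or the labels.

### 4.3 The exact rate

In the well-specified case, we can identify the exponent.

**Theorem 3.** *Let $\mathcal C$ be $\mathcal I_K$ or $\mathcal S_K$. For all $K\ge2$ and $n\ge1$,*
$$
c_K\,n^{-2/(K+1)}\le R_n^{\rm ws}(\mathcal C)\le C_K\,n^{-2/(K+1)} .
$$

For $K=2$, we recover $n^{-2/3}$. In general, this is the rate of Lipschitz regression in dimension $K-1$, although the scalers may be discontinuous and the logits unbounded. For $K\ge4$, it is faster than the rate for an unconstrained monotone function of $K-1$ variables on a grid.

The proof, in Appendix G, also allows us to learn the last linear layer together with the scaler.

**Corollary 1.** *Suppose that the features $x\in\mathbb R^d$ have an arbitrary law, and that the label has conditional law $q(Wx)$, with both $q\in\mathcal I_K$ and $W\in\mathbb R^{K\times d}$ unknown. Some learner has excess Brier score at most*
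$$
C_K\Big(n^{-2/(K+1)}+\frac{d\log(2n)}{n}\Big).
$$

## 5 Symmetry removes the exponential dependence on the number of classes

By Proposition 2, preserving accuracy does not by itself avoid an exponential cost in $K$. Symmetry does, because the sorted simplex has much smaller packing numbers.

**Theorem 4.** *For all $\varepsilon\le\varepsilon_0$ and $K\ge\varepsilon^{-2}$,*
$$
K^{c/\varepsilon}\le N(\mathcal S_K,\varepsilon)\le K^{C/\varepsilon}
$$
*and*
$$
K^{c/\sqrt\varepsilon}\le N^{\rm ws}(\mathcal S_K,\varepsilon)\le K^{C\log(1/\varepsilon)/\sqrt\varepsilon}.
$$
*Both upper bounds are attained by learners that run in time polynomial in $n$ and $K$.*

The last upper bound rests on a structural fact: *a symmetric isotonic scaler is nearly determined by logarithmically many order statistics of the logits.*

For $0<\delta<1$, define ranks by $r_1=1$ and $r_{b+1}=r_b+1+\lfloor\delta r_b\rfloor$. Let $B$ be the number of these ranks that are at most $K$, and let $I_b=[r_b,r_{b+1})\cap[K]$. Since $r_{b+1}>(1+\delta)r_b$, we have $B\le1+2\delta^{-1}\log K$. For sorted $z$, define $z^+$ by $z^+_k=z_{r_b}$ for $k\in I_b$.

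**Lemma 4.** *For every $q\in\mathcal S_K$ and every sorted $z$, we have $\|q(z^+)-q(z)\|_1\le2\delta$.*

The ranks depend on neither the scaler nor the input. A symmetric problem with $K$ classes thus reduces to a general problem with $B$ classes. Appendix H proves the lemma and the theorem.

## 6 Discussion

Monotonicity in the odds extends the distribution-free guarantee of isotonic regression to any number of classes. Normalisation is what makes this possible, since it turns a partial order on the inputs into constraints between every pair of them.

Some gaps remain. Without well-specification, we determine the logarithm of the sample complexity up to a constant factor, but not the exact exponent for fixed $K$. The well-specified part of Theorem 4 has a factor $\log(1/\varepsilon)$ between its two exponents. The learner of Theorem 3 is not efficient. Finally, we have only treated the Brier score; the cross-entropy would require control of small probabilities.

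Two lessons follow for the design of scalers:

- *The choice of monotonicity matters.* Diagonal scalers and convex gradients need further regularisation or assumptions on the data, whereas isotonic scalers do not.
- *With many classes, symmetry is the source of data efficiency.* It makes the cost polynomial in $K$. The degree necessarily grows with the required precision, so very precise recalibration still calls for smaller families.

# Appendix

## A Proof of Proposition 1 (two families that cannot be learned)

Suppose that, for every $m$, there are inputs $z^1,\dots,z^m$ and scalers $q^\sigma\in\mathcal C$, indexed by $\sigma\in\{\pm1\}^m$, with two properties: $q^\sigma(z^a)$ depends only on $\sigma_a$, and its two possible values are at Euclidean distance at least $\rho$.

Draw $\sigma$ uniformly. Draw $Z$ uniformly from these inputs, and $Y$ from $q^\sigma(Z)$. With probability at least $1-n/m$, the test input does not occur in the calibration set. Its sign is then independent of the data, so the conditional mean squared error is at least $\rho^2/4$. Letting $m\to\infty$ gives $R_n^{\rm ws}(\mathcal C)\ge\rho^2/4$. It remains to construct such scalers.

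**Diagonal scalers.** Choose $0.4<t_1<s_1<\dots<t_m<s_m<0.45$. Let $\pi^a$ have first two coordinates $s_a,t_a$, and spread the remaining mass equally over the other classes. Take $z^a=\log\pi^a$, so that the construction covers both kinds of diagonal scaler.

Choose a continuous increasing $g$ with $g(x)=x$ on $(0,0.2]$ and
$$
g(t_a)=10^a,\qquad g(s_a)=(5+3\sigma_a)10^a .
$$
Then $q^\sigma(z^a)$ depends only on $\sigma_a$. Its first coordinate is at most $2/3$ when $\sigma_a=-1$, and at least $8/9.02$ when $\sigma_a=1$. We may take $\rho=1/5$.

**Convex gradients.** Since $K\ge3$, we can choose $m$ distinct sorted unit vectors $z^a$ orthogonal to $\mathbf 1=(1,\dots,1)$. Let $V$ be the set of all their coordinate permutations, and let $V_\sigma$ be the set of permutations of those with $\sigma_a=1$. Choose $\theta\in(0,1)$ larger than every inner product of two distinct elements of $V$. The function
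$$
\Phi_\sigma(z)=\frac1K\Big(\langle\mathbf 1,z\rangle+\max\big(\{0\}\cup\{\langle v,z\rangle-\theta:v\in V_\sigma\}\big)\Big)
$$
is convex and invariant under permutations, and its subgradients lie in $\Delta_K$.

Near $z^a$ it is affine, with gradient $(\mathbf 1+z^a)/K$ if $\sigma_a=1$, and $\mathbf 1/K$ otherwise. Convolution with a smooth radial probability density of small support makes it differentiable and keeps these properties. We may take $\rho=1/K$. ∎

## B Proof of Lemma 1 (comparison along a chain)

The cases $r=0$ and $r=K$ are trivial. Otherwise, add a constant to $z$, which changes neither $A$ nor $q(z)$, so that $z_k\ge z'_k$ on $A$ and $z_k\le z'_k$ outside $A$. Let $x$ be the coordinatewise maximum of $z$ and $z'$.

For $k\in A$, we have $x_k=z_k$ and $x\ge z$, so $q_k(x)\le q_k(z)$. For $k\notin A$, the same argument gives $q_k(x)\le q_k(z')$. Summing over $k$ yields
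$$
1\le q_A(z)+1-q_A(z').\qquad∎
$$

## C Proofs of Lemma 2 and Theorem 1 (the dimension bound)

**Lemma 2.** Fix $i,j$, and put $D_r=p^i_A-p^j_A$ for $A=A_r(z^i-z^j)$. By (1), $D_r\ge0$. Since $w^i$ and $w^j$ are probability vectors,
$$
\mathbb E D_r=w^i_A-w^j_A\le\tfrac12\|w^i-w^j\|_1 .
$$
Let $r$ be the step at which $y$ enters the chain of sets. This index is not random, and $p^i_y-p^j_y=D_r-D_{r-1}$. Hence
$$
\mathbb E|p^i_y-p^j_y|\le\mathbb E D_r+\mathbb E D_{r-1}\le\|w^i-w^j\|_1 .\qquad∎
$$

**Theorem 1.** Suppose that $F_y$ $\gamma$-shatters $J$ with levels $s_i$. Draw $\sigma\in\{\pm1\}^J$ uniformly, and let $p\in\mathcal P(S)$ be a point that realises $\sigma$. For distinct $i,j\in J$,
$$
|p^i_y-p^j_y|\ge
\begin{cases}
s_i-s_j+2\gamma&\text{if }(\sigma_i,\sigma_j)=(1,-1),\\
s_j-s_i+2\gamma&\text{if }(\sigma_i,\sigma_j)=(-1,1).
\end{cases}
$$
Each case has probability $1/4$, so $\mathbb E|p^i_y-p^j_y|\ge\gamma$. By Lemma 2, the vectors $w^i$, $i\in J$, are at pairwise $\ell_1$ distance at least $\gamma$. They lie in $\Delta_K$, and in $\Delta_K^\downarrow$ in the symmetric case, because these sets are convex. Thus $|J|\le M(\gamma)$. ∎

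## D Proof of Lemma 3 (packing numbers)

**Part (a).** We use volumes in the affine hull of $\Delta_K$, which has dimension $K-1$. The open $\ell_1$ balls of radius $t/2$ around a $t$-separated set are disjoint and lie in a ball of radius $2+t/2$. Hence $M_K(t)\le(1+4/t)^{K-1}\le(5/t)^{K-1}$.

Conversely, the balls of radius $t$ around a maximal $t$-separated subset of a set cover that set. Each ball is a translate of $\frac t2(\Delta_K-\Delta_K)$. The inequality of Rogers and Shephard (1957) gives
$$
\operatorname{vol}(\Delta_K-\Delta_K)\le\binom{2K-2}{K-1}\operatorname{vol}(\Delta_K)\le4^{K-1}\operatorname{vol}(\Delta_K).
$$
Each ball thus has volume at most $(2t)^{K-1}\operatorname{vol}(\Delta_K)$. Both lower bounds follow, since $\operatorname{vol}(\Delta_K^\downarrow)=\operatorname{vol}(\Delta_K)/K!$.

**Upper bound in (b).** Consider the blocks of Section 5, which satisfy $|I_b|-1\le\delta r_b$. Let $p\in\Delta_K^\downarrow$, and put $p_k=0$ for $k>K$. For every $\delta\in(0,1)$,
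$$
\sum_{b\le B}\sum_{k\in I_b}(p_{r_b}-p_k)
\le\delta\sum_{b\le B}r_b(p_{r_b}-p_{r_{b+1}})
\le\delta\sum_{k\le K}k(p_k-p_{k+1})=\delta.\tag{4}
$$

Now take $\delta=t/9$ and $L=\lceil\log(K/\delta)/\log(1+\delta)\rceil$. Replace each $p_k$, $k\in I_b$, by $p_{r_b}$ rounded down to the set $\{0\}\cup\{(1+\delta)^{-j}:0\le j\le L\}$. Rounding $x\in[0,1]$ changes it by at most $\delta x+\delta/K$. By (4), the total $\ell_1$ error is at most
$$
\delta+\delta(1+\delta)+\delta\le4\delta<t/2 .
$$
Vectors at distance at least $t$ therefore have different images. Each image is described by a nonincreasing sequence of length $B$ taking at most $L+2$ values. There are $\binom{B+L+1}{B}\le2^{B+L+1}$ such sequences, which proves the bound.

**Lower bound in (b).** Let $s$ be the largest power of two not exceeding $1/(16t)$. For each integer $j$ with $2s\le2^j\le K/2$, split the ranks in $(2^j,2^{j+1}]$ into $s$ intervals of length $2l$, where $l=2^j/(2s)$. The total number $H$ of intervals satisfies
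$$
H\ge s\log_2\frac{K}{4s}\ge\frac{\log_2K}{64t}.
$$

To each interval $(a,a+2l]$, attach one of the two sorted vectors
$$
\frac{\mathbf 1_{[1,a+l]}}{H(a+l)}\qquad\text{or}\qquad\frac{\mathbf 1_{[1,a]}+\mathbf 1_{[1,a+2l]}}{2H(a+l)}.
$$
Both have mass $1/H$, so the sum of the chosen vectors lies in $\Delta_K^\downarrow$. The difference between the two options is supported on $(a,a+2l]$, and its $\ell_1$ norm is $l/(H(a+l))\ge1/(4sH)$.

By the Gilbert–Varshamov bound, there are at least $e^{H/8}$ binary words of length $H$ at pairwise Hamming distance at least $H/4$. The corresponding vectors are at distance at least $1/(16s)\ge t$. ∎

## E Proof of Proposition 2 (lower bounds)

We first construct a hypercube of isotonic scalers, then apply standard testing arguments to it. Part (a) follows the scheme used by Rakhlin et al. (2017) for misspecified regression.

**The hypercube.** Put $m=M(t)$ and $\rho=t/16$, so that $\alpha=\rho/16$. Take $t$-separated vectors $u^1,\dots,u^m$ in $\Delta_K$, or in $\Delta_K^\downarrow$ in the symmetric case. Define
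$$
\pi^a=\tfrac12e_1+\tfrac14e_2+\tfrac18u^a+\tfrac1{8K}\mathbf 1,\qquad z^a=\log\pi^a .
$$
The centres $\pi^a$ are $2\rho$-separated. For $\sigma\in\{\pm1\}^m$, let
$$
\psi_\sigma(\pi)=\frac1{16}\sum_{a=1}^m\sigma_a\big(\rho-\|\pi-\pi^a\|_1\big)_+ .
$$
In the symmetric case, we sort $\pi$ before evaluating this expression.

The bumps have disjoint open supports, and sorting does not increase $\ell_1$ distances. Thus $\psi_\sigma$ is $1/16$-Lipschitz for the $\ell_1$ norm. Also, $|\psi_\sigma|\le\alpha$ and $\psi_\sigma(\pi^a)=\sigma_a\alpha$.

Let $(1)$ and $(2)$ be the indices of the two largest coordinates of $\pi=\operatorname{Softmax}(z)$, and set
$$
q^\sigma(z)=\pi+\psi_\sigma(\pi)\,(e_{(1)}-e_{(2)}).
$$
Since $\rho\le1/16$, on the closed support of $\psi_\sigma$ we have
$$
\pi_{(2)}\ge\tfrac18,\qquad\pi_{(1)}-\pi_{(2)}\ge\tfrac1{16},\qquad\pi_{(2)}-\pi_k\ge\tfrac1{16}\ \text{ for all other }k .
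$$
The two indices are therefore locally constant there. As $\alpha\le1/256$, the map $q^\sigma$ takes values in $\Delta_K$ and preserves the ranking exactly. It is locally Lipschitz and invariant under shifts of $z$, and it is symmetric in the symmetric case.

We now check monotonicity. When $z_k$ increases at unit speed, $\dot\pi_j=-\pi_j\pi_k$ for $j\ne k$, and $\|\dot\pi\|_1\le2\pi_k$. Hence $|\dot\psi_\sigma|\le\pi_k/8$ almost everywhere along this line. On the support of $\psi_\sigma$, the two perturbed coordinates have $\pi_j\ge1/8$. If such a $j$ differs from $k$, then
$$
\dot q^\sigma_j\le-\pi_j\pi_k+\pi_k/8\le0 .
$$
In all other cases with $j\ne k$, we have $\dot q^\sigma_j=\dot\pi_j\le0$. Thus $q^\sigma\in\mathcal C$.

In both parts below, $\sigma$ is uniform, $Z$ is uniform on $\{z^1,\dots,z^m\}$, and $v=e_1-e_2$.

**Part (a).** Given $Z=z^a$, draw $Y$ from $\eta^a=\pi^a+\sigma_av/4\in\Delta_K$. The expected loss of a prediction $p$ at $z^a$ is $\|p-\eta^a\|_2^2$ plus a term that does not depend on $p$. For $p=q^\sigma(z^a)$, this squared distance is $2(1/4-\alpha)^2$.

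With probability at least $1-n/m$, the test input is unseen. Its sign is then independent of the data, so the learner's expected squared distance is at least $2(1/4)^2=1/8$. The excess score, averaged over $\sigma$, is therefore at least
$$
\frac18\Big(1-\frac nm\Big)-2\Big(\frac14-\alpha\Big)^2=\alpha-2\alpha^2-\frac n{8m}>\frac\alpha2 .
$$

**Part (b).** Now draw $Y$ from $q^\sigma(Z)$. Fix $a$ and all signs other than $\sigma_a$. The two candidate label laws at $z^a$ are $\eta^\pm=\pi^a\pm\alpha v$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the two laws of the calibration set satisfy
$$
\mathrm{KL}\le\frac nm\,4\alpha^2\Big(\frac1{\eta_1^-}+\frac1{\eta_2^-}\Big)\le\frac{32n\alpha^2}m\le\frac12 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For every $p$, we have $\|p-\eta^+\|_2^2+\|p-\eta^-\|_2^2\ge4\alpha^2$. Integrating against the common part of the two laws shows that the squared error at $z^a$, averaged over $\sigma_a$, is at least $\frac12\cdot4\alpha^2\cdot\frac12=\alpha^2$. Averaging over $a$ and the other signs concludes the proof. ∎

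## F Proof of Theorem 2 (learning without assumptions)

We use the following form of Lemma 3.5 of Alon et al. (1997).

> For $0<\gamma<1$, every nonempty $F\subseteq[0,1]^m$ is covered by at most $\exp\big(C(1+\operatorname{fat}_{\gamma/4}(F))\log^2(2m/\gamma)\big)$ sup-norm balls of radius $\gamma$.

Let $S$ have length $2h$. Apply this result and Theorem 1 to each $F_y$, take the product of the $K$ covers, and move the centres into $\mathcal P(S)$. This gives a sup-norm $2\gamma$-net of $\mathcal P(S)$ whose log-cardinality is at most
$$
\Lambda=CK\,M(\gamma/4)\log^2(4h/\gamma).
$$

Write $(z^{2h},y^{2h})$ for the test pair, so that the $2h$ pairs are independent with law $P$. The solution $\hat p$ of Step 2 is unique by strict convexity, and reordering $S$ reorders $\mathcal P(S)$ in the same way. Hence the losses $\ell(\hat p^i,y^i)$, $i>h$, all have the same expectation.

On the first $h$ pairs, the loss of $\hat p$ is at most that of any $q\in\mathcal C$, because the values of $q$ are feasible. The excess score is therefore at most
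$$
\mathbb E\max_{p\in\mathcal P(S)}\frac1h\sum_{i=1}^h\big[\ell(p^{h+i},y^{h+i})-\ell(p^i,y^i)\big].\tag{5}
$$
Swapping pairs $i$ and $h+i$ preserves their joint law and changes the sign of the $i$th term. We may thus multiply the terms by independent uniform signs without changing (5).

Each bracket lies in $[-2,2]$. Moreover, for $p,p'\in\Delta_K$,
$$
|\ell(p,y)-\ell(p',y)|=|\langle p-p',\,p+p'-2e_y\rangle|\le4\|p-p'\|_\infty .
$$
Replacing $\mathcal P(S)$ by its net costs at most $16\gamma$. The maximal inequality for finitely many Rademacher sums then bounds (5) by
$$
16\gamma+2\sqrt{2\Lambda/h}.
$$
With $\gamma=\varepsilon/32$, this is at most $\varepsilon$ once $h\ge32\Lambda/\varepsilon^2$. That condition holds when $h$ is a large enough multiple of $X\log^2X$, proving the upper bound in (2). The lower bound is Proposition 2(a) with $t=512\varepsilon$.

The upper bound in (3) follows from (2) and Lemma 3(a). For either family and $\varepsilon\le2^{-18}$, Proposition 2(b) with $t=512\sqrt\varepsilon$ gives
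$$
N^{\rm ws}(\mathcal C,\varepsilon)\ge\frac{M(512\sqrt\varepsilon)}{256\,\varepsilon}.\tag{6}
$$
For $\mathcal I_K$, this is at least $(1024\sqrt\varepsilon)^{-(K-1)}$, which proves the lower bound in (3). ∎

## G Proofs of Theorem 3 and Corollary 1 (the exact rate)

**Lower bound.** Lemma 3(a) gives $M(t)\ge c_Kt^{-(K-1)}$ for both families. Apply Proposition 2(b) with $t$ a small enough multiple, depending on $K$, of $n^{-1/(K+1)}$.

**Entropy.** We use Theorem 1.3 of Rudelson and Vershynin (2006).

> Suppose that a class $F$ of real functions satisfies $\operatorname{fat}_{a\gamma}(F)\le\frac12\operatorname{fat}_\gamma(F)$ for some $a>1$ and all $\gamma>0$. Then, for every finitely supported probability measure $\mu$ and every $t>0$, it has a $t$-net in $L_2(\mu)$ of log-cardinality at most $C(a)\operatorname{fat}_{ct}(F)$.

Put $V(\gamma)=\lfloor(5/\gamma)^{K-1}\rfloor$. Theorem 1 and Lemma 3(a) give $\operatorname{fat}_\gamma(F_y)\le V(\gamma)$ for $\gamma\le1$, and the dimension is zero for $\gamma>1$.

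To meet the regularity hypothesis, we append independent coordinates. The box
$$
G=\prod_{i\ge1}\big[-5i^{-1/(K-1)},\,5i^{-1/(K-1)}\big]
$$
has $\operatorname{fat}_\gamma(G)=V(\gamma)$. Hence $V(\gamma)\le\operatorname{fat}_\gamma(F_y\times G)\le2V(\gamma)$, and the hypothesis holds for $F_y\times G$ with $a=4$. Apply the theorem with $\mu$ uniform on the original $m$ coordinates.

Now take the product of the resulting nets over $y$, each with radius $t/(2\sqrt K)$, and move the centres into $\mathcal P(S)$. We obtain a $t$-net $\mathcal N(S)\subseteq\mathcal P(S)$ for the norm $\big(\frac1m\sum_i\|p^i\|_2^2\big)^{1/2}$, with
$$
\log|\mathcal N(S)|\le C_Kt^{-(K-1)}.\tag{7}
$$
For fixed $m$, only finitely many polytopes occur, so these nets can be chosen measurably.

**The learner.** We aggregate over the net, which is a standard method (see Rakhlin et al., 2017). Put $m=n+1$. Insert the test input at a uniformly random position $T$ among the calibration inputs, and call the resulting list $S$. The corresponding labelled pairs are independent with law $P$, and are independent of $T$.

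Let $\hat p^i$ be the average of $p^i$ over $p\in\mathcal N(S)$, with weights proportional to $\exp\big(-\frac14\sum_{j<i}\ell(p^j,y^j)\big)$. The learner outputs $\hat p^T$, which does not use the test label.

Since $\ell\le2$, the function $\exp(-\ell(\cdot,y)/4)$ is concave on $\Delta_K$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 3) then gives, for every $p\in\mathcal N(S)$,
$$
\sum_{i=1}^m\ell(\hat p^i,y^i)\le\sum_{i=1}^m\ell(p^i,y^i)+4\log|\mathcal N(S)|.
$$

Let $q$ be the true scaler, and take for $p$ a net point within distance $t$ of $(q(z^i))_{i\le m}$. This choice does not depend on the labels, so
$$
\mathbb E\big[\ell(p^i,y^i)-\ell(q(z^i),y^i)\mid S\big]=\|p^i-q(z^i)\|_2^2 .
$$
Averaging over $T$ and using (7), the excess score is at most $t^2+C_Kt^{-(K-1)}/m$. The choice $t=m^{-1/(K+1)}$ proves Theorem 3. ∎

**Corollary 1.** Given features $x^1,\dots,x^m$, the polytope $\mathcal P(Wx^1,\dots,Wx^m)$ is determined by the signs of
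$$
(Wx^i-Wx^j)_k-(Wx^i-Wx^j)_l .
$$
These are at most $m^2K^2$ linear forms in $dK$ variables. They take at most $(2m^2K^2+1)^{dK}$ sign patterns, zeros included.

Use the union of the corresponding nets as $\mathcal N(S)$. This adds $dK\log(2m^2K^2+1)$ to (7), and the rest of the proof is unchanged. ∎

## H Proofs of Lemma 4 and Theorem 4 (symmetric scalers)

**Lemma 4.** We have $z^+\ge z$, with equality at each rank $r_b$. Monotonicity gives $q_{r_b}(z^+)\le q_{r_b}(z)$. By symmetry, $q(z^+)$ is constant on each block, so $q_k(z^+)\le q_{r_b}(z)$ for all $k\in I_b$. The vector $q(z)$ is sorted, and (4) yields
$$
\tfrac12\|q(z^+)-q(z)\|_1=\sum_k\big(q_k(z^+)-q_k(z)\big)_+\le\sum_b\sum_{k\in I_b}\big(q_{r_b}(z)-q_k(z)\big)\le\delta.\qquad∎
$$

**Theorem 4.** The bounds on $N(\mathcal S_K,\varepsilon)$ follow from (2) and Lemma 3(b), since $\log(1/\varepsilon)\le\frac12\log K$. The lower bound on $N^{\rm ws}(\mathcal S_K,\varepsilon)$ follows from (6) and Lemma 3(b).

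For the remaining upper bound, let $q\in\mathcal S_K$ be the true scaler, and use the blocks with $\delta=\sqrt\varepsilon/7$. For $x\in\mathbb R^B$, let $\iota(x)\in\mathbb R^K$ repeat $x_b$ on the block $I_b$, and define
$$
Q_b(x)=\sum_{k\in I_b}q_k(\iota(x)).
$$
This scaler is invariant under shifts, and raising one coordinate of $x$ never raises another coordinate of $Q$. Hence $Q\in\mathcal I_B$.

Let $U:\mathbb R^B\to\mathbb R^K$ spread each coordinate equally over its block. This linear map does not increase Euclidean norms. For sorted $z$ and $\tilde z=(z_{r_1},\dots,z_{r_B})$, symmetry gives $UQ(\tilde z)=q(z^+)$.

Replace each sorted input $Z$ by $\tilde Z$, and each label by the index of its block. Let $\tilde\eta(\tilde Z)$ be the conditional law of this new label. Lemma 4 and Jensen's inequality give
$$
\|\tilde\eta(\tilde Z)-Q(\tilde Z)\|_2\le\|\tilde\eta(\tilde Z)-Q(\tilde Z)\|_1\le2\delta .
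$$

Run the least-squares learner for $\mathcal I_B$ on the new data, with target excess score $\delta^2$. Theorem 2 does not require well-specification, so the output $\hat Q$ satisfies
$$
\mathbb E\|\hat Q-\tilde\eta(\tilde Z)\|_2^2\le\mathbb E\|Q(\tilde Z)-\tilde\eta(\tilde Z)\|_2^2+\delta^2\le5\delta^2 .
$$
We predict $U\hat Q$. The triangle inequality, through $U\tilde\eta(\tilde Z)$ and $q(Z^+)$, gives
$$
\big(\mathbb E\|U\hat Q-q(Z)\|_2^2\big)^{1/2}\le\sqrt5\,\delta+2\delta+2\delta\le\sqrt\varepsilon .
$$
By Theorem 2, the number of labels needed is at most $\delta^{-CB}\le K^{C\log(1/\varepsilon)/\sqrt\varepsilon}$, and each prediction takes time polynomial in $n$ and $K$. ∎
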